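# Two Types of Sparsity, Two Estimable Ranges: Distribution Regression in Incompletely Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study how far into the tail inference can reach in logistic distribution regression with unrestricted, threshold-specific two-way fixed effects. There are $n$ senders and $n$ receivers. Each is observed in $d$ dyads for each value of a binary covariate, on a random or expander design, and outcomes exceed the threshold of interest with probability of order $q$. If the outcome is censored at that threshold and the design is random, every valid confidence set for the coefficient is uninformative once $d^2q\to0$. If the outcome is uncensored, lower thresholds remove this barrier. For large $d$, I construct a confidence set that is valid for all fixed effects and that, near a chosen regular working model, shrinks until $q$ reaches $(nd^3)^{-1/2}$, up to a factor that is $n^{o(1)}$ when $d\to\infty$. No valid procedure goes past that point, even at a logistic location model with bounded fixed effects.

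## 1. Introduction

Szini (2026) estimates network distribution regressions by binarizing the outcome at each threshold and applying the conditional likelihood of Charbonneau (2017) and Jochmans (2018). She distinguishes two reasons why the binarized network may be sparse. Under *first-degree sparsity*, most outcomes sit at a bound, such as zero. Under *second-degree sparsity*, the threshold lies far in the tail. Her estimator sees one threshold at a time and treats the two cases alike. With $q$ denoting the probability of exceeding the threshold, her estimable range is $\sqrt n\,q\to\infty$ in both.

Her theory is for networks in which every pair is observed. Her conclusion proposes carrying it over to wages in worker–firm data, where few pairs are observed. This paper asks how far any method can go in such designs, and whether the two types of sparsity remain interchangeable.

I work with a binary covariate and $2d$ observed dyads per node. Confidence sets must be valid for all paths of the coefficient and of the fixed effects. There are three results.

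First, under first-degree sparsity on a random design, inference breaks down by the time $q$ falls below order $d^{-2}$. Every real number then belongs to every valid confidence set with nearly the nominal probability. For fixed $d$, this happens while a constant fraction of the sample still exceeds the threshold.

Second, under second-degree sparsity this barrier can be crossed. For large $d$ and $q\le 1/d$, I construct a valid confidence set whose length, near a given regular working model, is of order
$$r=\frac1{\sqrt{ndq}}+\frac1{q\sqrt{nd^3}},\tag{1}$$
up to a factor $\log^{3/2}(1/q)\,q^{-C/\sqrt d}$. For fixed large $d$ and fixed small $q$, this gives an interval of length $O(n^{-1/2})$ at a threshold where, with high probability, there is no informative quadruple and no informative cycle of any length. The additional information comes from the monotonicity of distribution functions.

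Third, this range cannot be extended. At logistic location models with bounded fixed effects, every valid confidence set is uninformative when $nd^3q^2\to0$, even if it uses all the data. Moreover, (1) is a lower bound on length when $1/(d\sqrt n)\le q\le1/d$.

The boundary $(nd^3)^{-1/2}$ is the geometric mean of $d^{-2}$ and $(nd)^{-1}$, the level of the sample maximum. On a logarithmic scale, lower thresholds therefore carry inference halfway from $d^{-2}$ to the end of the data. The three levels coincide when $d$ is of order $n$, which is why the distinction does not appear in complete networks. When $d$ is bounded, Szini's condition $\sqrt n\,q\to\infty$ reappears as a necessary condition.

The model is due to Chernozhukov, Fernández-Val and Weidner (2024). Conditional likelihood methods for networks rest on observed configurations that can be rewired without changing the sufficient statistics (Graham, 2017; Dano, Honoré and Weidner, 2025; Resende et al., 2025). The closest precedent for my first result is Muris and Pakel (2025), who show in a triadic model that such configurations can disappear while links accumulate. The link between cycles and the existence of likelihood estimates goes back to Ford (1957) and Fischer (1981), and the impossibility argument is in the spirit of Bahadur and Savage (1956). For complete binary networks, Feng et al. (2026) estimate a reciprocity parameter at densities close to $n^{-2}$. I know of no earlier result in which other thresholds restore inference after the informative configurations have disappeared.

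Several ingredients are borrowed. Requiring coverage everywhere and shortness at a chosen model follows Pratt (1961), Cai and Low (2004) and Armstrong and Kolesár (2018). My test statistics are versions of the overdispersion statistics of Cox (1983) and Chesher (1984). The spectral gap plays a role similar to that in Jochmans and Weidner (2019). The length bound uses the $\chi^2$ mixture method (Ingster and Suslina, 2003).

**Plan of the paper.** Section 2 sets up the model and the design. Sections 3 and 4 treat first- and second-degree sparsity. Section 5 gives the lower bounds for uncensored data, and Section 6 concludes. Proofs are in the appendices.

## 2. Model and Design

### 2.1 The Observed Dyads

There are $n$ senders $i$ and $n$ receivers $j$, and $v$ denotes a node of either kind. The observed dyads $e=(i,j)$ form a set $\mathcal D=\mathcal D_0\cup\mathcal D_1$, with covariate $x_e=x$ on $\mathcal D_x$. A pair may be observed more than once.

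For every node $v$, the set $\mathcal D_x(v)$ of its dyads in $\mathcal D_x$ has $d\le n$ elements. Write $N=nd$. Let $A_x$ be the $n\times n$ matrix that counts the dyads of $\mathcal D_x$, and let $A=A_0+A_1$.

**Assumption 2.1** (Design). For a constant $\lambda\ge1$:

(a) $\|A_x-(d/n)\mathbf 1\mathbf 1'\|\le\lambda\sqrt d$ for $x=0,1$.

(b) For all nonempty sets $I$ of senders and $J$ of receivers,
$$|\mathbf 1_I'(A_1-A_0)\mathbf 1_J|\le\lambda\sqrt{\frac{n\log n}{d\min(|I|,|J|)}}\;\mathbf 1_I'A\mathbf 1_J .$$

(c) $\sum_{i,j}A_{ij}(A_{ij}-1)^2\le\lambda d^2$.

Part (a) makes each $\mathcal D_x$ an expander. Part (b) balances the covariate on large blocks, and part (c) limits repeated pairs. In the *random design*, $\mathcal D_0$ and $\mathcal D_1$ each consist of $d$ uniform perfect matchings, all independent.

**Lemma 1** (Random design). For every $\epsilon>0$ there are $\lambda$ and $n_0$ such that, for $n\ge n_0$ and all $d\le n$, the random design satisfies Assumption 2.1 with probability at least $1-\epsilon$.

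*Proof.* See Appendix A.

### 2.2 Distribution Regression and Valid Inference

Given the design, outcomes are independent, with
$$\Pr(y_e\le y)=\Lambda\big(x_e\theta(y)+\alpha_i(y)+\gamma_j(y)\big),\qquad y\in\mathbb R,\tag{2}$$
where $\Lambda$ is the logistic distribution function. Let $\mathcal P$ collect all models (2). The real-valued functions $\theta,\alpha_i,\gamma_j$ are restricted only by the requirement that (2) be a distribution function for every observed dyad.

The target is $\theta(y^*)$ at a given threshold $y^*$. Fix $\alpha\in(0,1/4)$. A possibly randomized confidence set $\mathcal C$ is *valid* if, given the design, it contains $\theta(y^*)$ with probability at least $1-\alpha$ under every model in $\mathcal P$.

Length is evaluated at well-behaved members of $\mathcal P$. Fix $B\ge2$.

**Assumption 2.2** (Regular model). The model $P^0\in\mathcal P$ admits thresholds $y(s)$, $q\le s\le1$, nonincreasing in $s$ and with $y(q)=y^*$, such that $s/B\le P^0(y_e>y(s))\le Bs$ for all $e$.

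The leading example is the *location model*
$$P^0(y_e\le y)=\Lambda(x_e\theta_0+\alpha_i+\gamma_j+y),\qquad b_e:=\exp(-x_e\theta_0-\alpha_i-\gamma_j)\in[2/B,B].\tag{3}$$
It is regular with $y(s)=-\log s$ and $q=\exp(-y^*)$.

Throughout, $c$, $C$, $d_0$ and the constants in $O(\cdot)$ depend only on $(\lambda,B,\alpha)$. The values of $c$ and $C$ may change from line to line.

## 3. First-Degree Sparsity

Suppose that only $\max(y_e,y^*)$ is recorded, so that the outcome has a mass point of probability $1-O(q)$ at its lower bound. These data determine the binarized network at $y^*$ and at every higher threshold.

**Theorem 1** (Censored outcomes). Let the design be random. Suppose that, given the design, outcomes are independent and $\Pr(y_e>y^*)\le Bq$ for all $e$. If a valid confidence set $\mathcal C$ depends on the outcomes only through $\{\max(y_e,y^*)\}$, then
$$\Pr(\vartheta\in\mathcal C)\ge(1-\alpha)(1-8Bd^2q)\qquad\text{for every }\vartheta\in\mathbb R,$$
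where the probability includes the draw of the design.

*Proof.* See Appendix B.

When $d^2q$ is small, the exceedances typically close no alternating cycle. Sufficiently extreme fixed effects then reproduce the censored sample with probability close to one, whatever the coefficient.

## 4. Second-Degree Sparsity

The fixed effects behind Theorem 1 concentrate the tail probability on a few dyads. Because distribution functions are monotone, those dyads have at least the same exceedance probability at lower thresholds. Their nodes must therefore begin to stand out at some intermediate threshold, where this produces detectable overdispersion. The following procedure checks for overdispersion on a geometric grid.

### 4.1 Construction

Choose a regular *working model* $P^0$ with coefficient path $\theta^0$, and let $q\le1/d$. Let $\varepsilon=\varepsilon(B)\in(0,1)$ be the constant of Lemma 2 in Appendix C, and let $K$ be the smallest integer with $\varepsilon d\,2^Kq\ge1$. For $k=0,\dots,K$, define
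$$q_k=2^{K-k}q,\qquad D_{e,k}=1\{y_e>y(q_k)\},\qquad \pi_{e,k}=P^0(y_e>y(q_k)).$$
For $x=0,1$, compute
$$T_{x,k}=\sum_v\ \sum_{e\ne e'\in\mathcal D_x(v)}\Big(\frac{D_{e,k}}{\pi_{e,k}}-1\Big)\Big(\frac{D_{e',k}}{\pi_{e',k}}-1\Big),\qquad L_x=\frac1N\sum_{e\in\mathcal D_x}\frac{D_{e,K}-\pi_{e,K}}{\pi_{e,K}(1-\pi_{e,K})},$$
where the inner sum in $T_{x,k}$ is over ordered pairs. With $\sigma_k=d\sqrt n/q_k$, let $\mathcal A$ be the event
$$T_{x,k}\le C_0\sqrt K\,\sigma_k\quad\text{and}\quad|L_x|\le C_0\sqrt{K/(Nq)}\qquad\text{for all }x,k.\tag{4}$$

### 4.2 Coverage and Length

**Theorem 2** (Uncensored outcomes). There are constants $C_0$, $C$ and $d_0$ for which the following holds. Let Assumptions 2.1 and 2.2 hold with $d\ge d_0$ and $q\le1/d$. Put
$$\Xi=\log^{3/2}(1/q)\,q^{-C/\sqrt d},$$
and suppose that $C\Xi r\le1$. Let $\mathcal C=[\theta^0(y^*)\pm C\Xi r]$ on $\mathcal A$, and $\mathcal C=\mathbb R$ otherwise. Then:

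(i) $\mathcal C$ is valid over all of $\mathcal P$.

(ii) $\mathcal A$ has probability at least $1-\alpha$ under $P^0$. The same is true under any law with independent outcomes for which $|\Pr(D_{e,k}=1)/\pi_{e,k}-1|\le B\sqrt{K/(Nq_k)}$ for all $e,k$.

*Proof.* See Appendix C.

In the range covered by the theorem, $\Xi=n^{o(1)}$ if $d\to\infty$, and $\Xi=O(\log^{3/2}n)$ if $d\ge\log^2n$.

Theorems 1 and 2 separate the two types of sparsity. Take the random design, let the data follow the working model (3), and report $\mathbb R$ if the design fails Assumption 2.1.

- If $d\ge d_0$ and $q\le\alpha/(8Bd^2)$ are fixed, any valid set based on censored data contains each real number with probability at least $(1-\alpha)^2$. With uncensored data, $\mathcal C$ has length $O(n^{-1/2})$ with probability at least $1-2\alpha$ for large $n$.
- If $d\to\infty$ and $n^{\epsilon}(nd^3)^{-1/2}\le q=o(d^{-2})$ for some $\epsilon>0$, censored data are again uninformative. With probability at least $1-2\alpha$ for large $n$, the length of $\mathcal C$ is at most $n^{-\epsilon+o(1)}$.

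**Remark 1** (The working model). A wrong working model affects length but not coverage. The procedure uses only the $K+1$ logit specifications $\pi_{\cdot,k}$, so they may be fitted on independent data.

For example, double the number of matchings and set half aside. At the thresholds $y(q_k)$, let $\pi_{e,k}$ be the exceedance frequency among set-aside dyads with covariate $x_e$. Report $\mathbb R$ if some frequency falls outside $[q_k/B,Bq_k]$. Conditioning on the set-aside half shows that the result is valid over $\mathcal P$.

Now suppose that the true model has no node heterogeneity and is regular at these thresholds with a constant $B'$, its coefficient path being unknown. For $B$ large in terms of $B'$ and $\alpha$, Chebyshev's inequality and a union bound give the accuracy required in part (ii) with probability at least $1-\alpha$. A single data-driven procedure is therefore short over this whole family. I do not claim that one procedure is short at all heterogeneous regular models at once.

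## 5. Limits of the Estimable Range

**Theorem 3** (Lower bounds). Let Assumption 2.1 hold, let $P^0$ be a location model (3), and let $q\le1/d$. Every valid confidence set $\mathcal C$ based on the uncensored outcomes has the following properties.

(i) For every $\vartheta\in\mathbb R$,
$$P^0(\vartheta\in\mathcal C)\ge1-\alpha-Cq\sqrt{nd^3}.$$

(ii) There is a $\vartheta$ with $P^0(\theta_0\in\mathcal C,\ \vartheta\in\mathcal C)\ge1-3\alpha$ and
$$|\vartheta-\theta_0|\ge\begin{cases}c\,r&\text{if }q\ge1/(d\sqrt n),\\ c/\sqrt d&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix D.

For part (i), a hidden fraction $1/(2d)$ of the senders is given the entire tail, and each receiver keeps at most one of their dyads. Receiver effects then absorb the covariate. For part (ii), sender and receiver effects receive small random perturbations whose correlation along each dyad offsets a change in the coefficient.

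**Remark 2** (Sharpness). At location models, when $d\to\infty$, Theorems 2 and 3 locate the boundary at $q=(nd^3)^{-1/2}n^{o(1)}$. For fixed large $d$ and $q=n^{-a}$, shrinking confidence sets exist if $a<1/(2+2C/\sqrt d)$ and do not exist if $a\ge1/2$. Where Theorem 2 applies and $q\ge1/(d\sqrt n)$, the optimal length is determined within the factor $\Xi$. For smaller $q$, the two length bounds can differ by a further factor of at most $O(\sqrt d)$.

## 6. Conclusion

A mass point and an extreme threshold can produce the same binarized network and yet allow very different inference. On random designs, the first rules out informative confidence sets once $d^2q\to0$. Under the second, and for growing $d$, confidence sets directed at a regular working model remain informative down to $q=(nd^3)^{-1/2}n^{o(1)}$, and at location models no procedure goes further.

The results concern one balanced binary covariate and equal degrees, and the constants are not tuned for practice. Removing the factor $\Xi$ and adapting to unknown node heterogeneity remain open.

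## Appendix A. Proof of Lemma 1

*Part (a).* Let $S$ be the restriction of $A_x$ to $\mathbf 1^\perp$. It is a sum of $d$ independent uniform permutations. For $n\ge5$ and all $d$,
$$\Pr(\|S+S'\|\ge C\sqrt d)\le n^{-2}+4\exp(-n)$$
with an absolute constant $C$ (Dumitriu et al., 2013, Theorem 24; Cook, Goldstein and Johnson, 2018, Theorem 2.6).

Let $\Pi$ be a further independent uniform permutation acting on $\mathbf 1^\perp$. Schur orthogonality gives $\mathbb E[\Pi M\Pi]=M'/(n-1)$ for any operator $M$ on $\mathbf 1^\perp$. By Jensen's inequality,
$$\|S\|\le\mathbb E_\Pi\|S+\Pi'S'\Pi'\|=\mathbb E_\Pi\|\Pi S+(\Pi S)'\|.$$
Since $\Pi S$ is distributed as $S$, it follows that $\mathbb E(\|S\|-C\sqrt d)_+\le2d\{n^{-2}+4\exp(-n)\}\to0$.

*Part (b).* Let $\kappa$ be the factor multiplying $\mathbf 1_I'A\mathbf 1_J$. The claim is trivial if $\kappa\ge1$.

Otherwise, note that each $\mathbf 1_I'A_x\mathbf 1_J$ is a sum of independent hypergeometric variables with total mean $\mu=d|I||J|/n$. Binomial Chernoff bounds therefore apply (Hoeffding, 1963, Theorem 4). With $b=\max(|I|,|J|)$, a deviation above $\kappa\mu/2$ has probability at most $2\exp(-\kappa^2\mu/12)=2n^{-\lambda^2b/12}$. If neither count deviates that much, (b) holds for $(I,J)$. There are at most $2bn^{2b}$ pairs for each $b$, so a union bound suffices for large $\lambda$.

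*Part (c).* Since $A_{ij}$ is binomial$(2d,1/n)$, the sum has mean at most $n^2\{(2d/n)^2+(2d/n)^3\}\le12d^2$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $\mathcal T=\{e:y_e>y^*\}$. Call a cycle of $2\ell$ distinct dyads *active* if every second dyad lies in $\mathcal T$. A repeated pair counts as a cycle with $\ell=1$.

**Step 1. Active cycles are rare.** There are $[n(n-1)\cdots(n-\ell+1)]^2$ ordered choices of nodes and at most $(2d)^{2\ell}$ assignments of the dyads to matchings. Expose the dyads sender by sender. The two dyads at the $a$-th sender belong to different matchings, and each of these has at most $a-1$ values already fixed. Both are therefore present with conditional probability at most $(n-a+1)^{-2}$.

The expected number of active cycles of length $2\ell$ is thus at most $(4Bd^2q)^\ell$. The theorem is trivial unless $4Bd^2q\le1/2$. In that case an active cycle exists with probability at most $8Bd^2q$.

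**Step 2. A sample without active cycles is compatible with every coefficient.** Fix such a sample, with values $\bar y_e$ on $\mathcal T$. The set $\mathcal T$ is a forest.

Direct every dyad from sender to receiver, and add the reverse arc for dyads in $\mathcal T$. No dyad outside $\mathcal T$ lies on a directed cycle. Number the strongly connected components in topological order, and let $z_v$ be the number of the component containing $v$. Then $z_j-z_i=0$ on $\mathcal T$, and $z_j-z_i\ge1$ on all other dyads.

Because $\mathcal T$ is a forest, there are right-continuous step functions $a_v(y)$, jumping only at the values $\bar y_e$, such that
$$a_i(y)+a_j(y)=1\{y\ge\bar y_e\}-\tfrac12\qquad\text{for }e\in\mathcal T.$$
For all dyads, put
$$G_e(y)=a_i(y)+a_j(y)+M(z_j-z_i)\big(1+\#\{e'\in\mathcal T:\bar y_{e'}\le y\}\big).$$
For $M$ large, every $G_e$ is nondecreasing, and $G_e\ge1$ for $e\notin\mathcal T$.

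For each $H>0$, the distribution functions $\Lambda(x_e\vartheta+y+HG_e(y))$ define a member of $\mathcal P$ with coefficient $\vartheta$. As $H\to\infty$, this model produces exactly the given censored sample with probability tending to one. Validity forces $\mathcal C$ to contain $\vartheta$ at that sample with probability at least $1-\alpha$. Combining the two steps proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Let $p_{e,k}$ denote the true exceedance probabilities. With $d_0$ and $C$ large, the hypotheses give $1\le K\le\log_2(1/q)$, $Nq\ge B^2K$, $q\ge n^{-2}$ and $\pi_{e,k}\le1/2$. Write $e\sim W$ if the dyad $e$ touches the node set $W$.

Define the caps $t_k=\varepsilon dq_k$ and the excess masses
$$R_k=\sum_{e\in\mathcal D}(p_{e,k}-t_k)_+.$$
Since $1\le t_0<2$, we have $R_0=0$. The main task is to show that $R_k$ stays small as $k$ increases.

### C.1 Two Lemmas for a Single Threshold

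Fix a model in $\mathcal P$, a class $x$ and a level $k$, and drop these indices. Sums over $e$ in this subsection run over $\mathcal D_x$. Define
$$f_e=\frac{\min(p_e,t)}{\pi_e}-1,\qquad S_v=\sum_{e\in\mathcal D_x(v)}f_e,\qquad m=d^{-2}\sum_vS_v^2.$$
By the Cauchy–Schwarz inequality, every node set $W$ satisfies
$$\sum_{e\sim W}(1+f_e)\le d|W|+d\sqrt{m|W|}.\tag{5}$$

Both the true and the working model have the form (2). On $\mathcal D_x$, their odds ratio therefore factors:
$$\omega_e:=\frac{p_e(1-\pi_e)}{(1-p_e)\pi_e}=u_iu_j.$$
Normalize the factors so that $1$ is a median of the receivers' $u_j$.

**Lemma 2** (Expansion). There are an absolute constant $c_0\in(0,1)$ and a constant $\varepsilon=\varepsilon(B)$ such that, for $d\ge d_0$:

(a) $\sum_ef_e^2\le d^2m/4$.

(b) If $m\le c_0n$, there is a node set $W$ with $|W|\le Cm/d$ such that $p_e\le t/2$ for all $e\not\sim W$, and
$$\sum_{v\notin W}(u_v-1)^2\le Cm,\qquad\sum_{e\not\sim W}(\omega_e-1)^2\le Cd^{3/2}m.$$

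*Proof.* Put $h^2=\varepsilon d/(2B)$, and take $d_0$ large enough that $h\ge24$. Then $\pi_e\le h^{-2}$ and $t/\pi_e\ge2h^2$. The ratio $p_e/\pi_e=\omega_e/(1-\pi_e+\pi_e\omega_e)$ lies between $1$ and $\omega_e$. Hence $f_e$ has the sign of $\log\omega_e$, and, with an absolute constant $c$,
$$c\min(1,|\log\omega_e|)\le|f_e|\le|\omega_e-1|,\qquad\tfrac12\min(\omega_e,h^2)\le1+f_e\le B\varepsilon d.\tag{6}$$

*Most factors are close to one.* Let $\zeta_i$ be $\log u_i$ and $\zeta_j$ be $-\log u_j$, both clipped to $[-1,1]$. By (6),
$$c\sum_e(\zeta_i-\zeta_j)^2\le\sum_ef_e(\zeta_i-\zeta_j)=\sum_i\zeta_iS_i-\sum_j\zeta_jS_j\le d\sqrt m\,\|\zeta\|.$$
By Assumption 2.1(a), $\sum_e(\zeta_i-\zeta_j)^2\ge(d/2)\|\zeta-\bar\zeta\mathbf 1\|^2$, where $\bar\zeta$ is the mean over all $2n$ nodes. At least $n/2$ coordinates are nonnegative and at least $n/2$ are nonpositive, so $\|\zeta\|^2\le5\|\zeta-\bar\zeta\mathbf 1\|^2$.

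Thus $\|\zeta\|^2\le C_1m$ for an absolute constant $C_1\ge1$. Set $c_0=1/(4C_1)$ and $\varepsilon=c_0/(16B)$.

*Part (b).* The set $Z=\{v:|\log u_v|>1\}$ has size at most $C_1m\le n/4$. Call a node *bad* if more than $d/2$ of its dyads lead to $Z$. Assumption 2.1(a), applied to the indicator of $Z$ on each side, shows that there are at most $16\lambda^2|Z|/d\le Cm/d$ bad nodes.

Let $\hat u_v=\min(u_v,h)$, and distinguish three cases.

- If $u_v\le24$, then $|\hat u_v-1|\le C|\zeta_v|$.
- If $u_v>24$ and $v$ is not bad, at least half of its dyads have $\omega_e\ge u_v/3$. Then (6) gives $S_v\ge d\hat u_v/12-d\ge d\hat u_v/24$.
- If $v$ is bad, then $(\hat u_v-1)^2\le d$.

Summing over the cases gives $\sum_v(\hat u_v-1)^2\le Cm$. Take $W=\{v:u_v>h\}$. The bounds on $|W|$ and on $\sum_{v\notin W}(u_v-1)^2$ follow. For $e\not\sim W$, we have $p_e\le\pi_eh^2\le t/2$.

Put $\tilde u_v=(u_v-1)1\{v\notin W\}$. By Assumption 2.1(a),
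$$\sum_{e\not\sim W}(\omega_e-1)^2\le3d\|\tilde u\|^2+3\sum_e\tilde u_i^2\tilde u_j^2\le3d\|\tilde u\|^2+\frac{3d}n\|\tilde u\|^4+3\lambda\sqrt d\,h^2\|\tilde u\|^2\le Cd^{3/2}m.$$

*Part (a).* By (6), $f_e^2\le1+B\varepsilon d(1+f_e)$. If $m\le c_0n$, use this bound and (5) for $e\sim W$, and use $|f_e|\le|\omega_e-1|$ elsewhere. The result is $\sum_ef_e^2\le Cd^{3/2}m\le d^2m/4$.

If $m>c_0n$, apply (5) to the set of all senders:
$$\sum_ef_e^2\le nd+B\varepsilon d^2(n+\sqrt{nm})\le d^2m/4.\qquad∎$$

The next lemma uses a variance formula. Let $Z_e$ be independent with means $\mu_e$ and variances $\nu_e$. Let $\mu_v$ and $\nu_v$ be their sums over $\mathcal D_x(v)$. Two dyads share at most two nodes, so the Hoeffding decomposition gives
$$\operatorname{Var}\Big(\sum_v\sum_{e\ne e'\in\mathcal D_x(v)}Z_eZ_{e'}\Big)\le4\sum_e\nu_e(\mu_i+\mu_j-2\mu_e)^2+4\sum_v\nu_v^2.\tag{7}$$

**Lemma 3** (Overdispersion). If $\Pr(\mathcal A)>\alpha$ and $q_k\ge1/(d\sqrt n)$, then
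$$m\le C\,\frac{\sqrt{Kn}+R_k}{dq_k}.$$

*Proof.* Thin each $D_e$ independently to obtain $\tilde D_e\le D_e$ with mean $\min(p_e,t)$. Let $\tilde T$ be the statistic computed from the $\tilde D_e$. Expanding the products shows that
$$T\ge\tilde T-4d\sum_e(D_e-\tilde D_e)/\pi_e.$$
By Markov's inequality, the subtracted term is at most $CdR_k/q_k$ with probability at least $1-\alpha/2$.

Write $\Sigma=d^2m$. Lemma 2(a) gives $\mathbb E\tilde T=\Sigma-2\sum_ef_e^2\ge\Sigma/2$. Apply (7) with $\mu_e=f_e$ and $\nu_e\le B(1+f_e)/q_k$. Using $1+f_e\le d$ and Lemma 2(a),
$$\operatorname{Var}\tilde T\le\frac C{q_k}(d\Sigma+\Sigma^{3/2})+\frac C{q_k^2}(nd^2+\Sigma)\le C(\sigma_k^2+\sigma_k\Sigma+\sigma_k^{1/2}\Sigma^{3/2}).$$
The last inequality holds because $q_k^{-2}\le\sigma_k$ and $d/q_k\le\sigma_k$.

Hence either $\Sigma\le C\sigma_k$, or $\tilde T\ge\Sigma/4$ with probability at least $1-\alpha/2$. In the second case, both events and $\mathcal A$ occur together with positive probability. This forces $\Sigma/4\le C_0\sqrt K\sigma_k+CdR_k/q_k$. Either case gives the claim. ∎

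### C.2 Proof of Part (ii)

The variables $D_{e,k}/\pi_{e,k}-1$ have means of absolute value at most $B\sqrt{K/(Nq_k)}\le1$, and variances at most $C/q_k$. Since $K\le n$,
$$|\mathbb ET_{x,k}|\le CdK/q_k\le C\sqrt K\sigma_k,$$
and (7) gives $\operatorname{Var}T_{x,k}\le C\sigma_k^2$. Similarly, $|\mathbb EL_x|\le C\sqrt{K/(Nq)}$ and $\operatorname{Var}L_x\le C/(Nq)$.

For large $C_0$, each of the $2K+4$ inequalities in (4) fails with probability at most $C/(C_0^2K)$, where $C$ does not depend on $C_0$. Choose $C_0$ so that these probabilities sum to at most $\alpha$. ∎

### C.3 Proof of Part (i)

Fix a model in $\mathcal P$. Coverage is automatic if $\Pr(\mathcal A)\le\alpha$. Assume that $\Pr(\mathcal A)>\alpha$, and let $\delta=\theta^0(y^*)-\theta(y^*)$. It suffices to show that $|\delta|=O(\Xi r)$ whenever $\Xi r$ is small enough.

**Step 1. Passing from one threshold to the next.** Let $\Gamma=\sqrt K(1+C_2/\sqrt d)^K$. Call level $k$ *resolved* if $q_k\ge C_3\Gamma/(d\sqrt n)$. The constants $C_2$ and $C_3\ge1$ are chosen as follows.

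Suppose that level $k$ is resolved and that $\sqrt{Kn}+R_k\le\Gamma\sqrt n$. For $C_3$ large, Lemma 3 gives, in both classes,
$$m\le C\Gamma\sqrt n/(dq_k)\le c_0n.\tag{8}$$
Lemma 2(b) therefore applies. In each class, a dyad with $p_{e,k}>t_k/2$ touches the set $W$ of that class.

For $k<K$, monotonicity gives $p_{e,k+1}\le p_{e,k}$, and $t_{k+1}=t_k/2$. By (5) and Lemma 3,
$$R_{k+1}\le R_k+\sum_{e:\,p_{e,k}>t_k/2}\min(p_{e,k},t_k)\le R_k+\frac{C_2}{\sqrt d}\big(\sqrt{Kn}+R_k\big).$$
This inequality defines $C_2$, which does not depend on $C_3$.

By induction from $R_0=0$, we have $\sqrt{Kn}+R_k\le\sqrt{Kn}(1+C_2/\sqrt d)^k$ at all resolved levels and at the first unresolved level, if there is one. At these levels,
$$R_k\le C_2K\Gamma\sqrt{n/d}.\tag{9}$$
With the constant in $\Xi$ large enough, $K\Gamma+\Gamma^2=O(\Xi)$. Note also that $\sqrt{n/d}/(Nq)\le r$.

**Step 2. The target threshold.** From now on, $p_e$, $\pi_e$, $\omega_e$ and $D_e$ refer to level $K$. The definition of $L_x$ gives $\sum_{e\in\mathcal D_x}p_e\le BNq(2+\mathbb EL_x)$. Hence $\operatorname{Var}L_x\le C(1+|\mathbb EL_x|)/(Nq)$. Since $\Pr(\mathcal A)>\alpha$, Chebyshev's inequality yields
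$$|\mathbb EL_x|\le C\sqrt{K/(Nq)},\qquad\sum_ep_e\le CNq.\tag{10}$$

Write $\omega_e=\exp(\delta x_e)u_iu_j$, where the receiver factors have median one. Direct calculation gives
$$1+\frac{p_e-\pi_e}{\pi_e(1-\pi_e)}=\omega_e-\frac{\pi_e(\omega_e-1)^2}{1+\pi_e(\omega_e-1)},$$
and the left side is $O(p_e/q+q)$.

For a node set $W$, let $\mathbf u$ and $\mathbf v$ be the vectors of sender and receiver factors, with entries in $W$ replaced by zero. Summing over $\mathcal D_x$ and using (10),
$$\exp(\delta x)\frac{\mathbf u'A_x\mathbf v}N=1+O\Big(\Xi r+\frac{\Delta}{Nq}\Big),\qquad\Delta:=\sum_{e\sim W}(p_e+q^2)+q^2\sum_{e\not\sim W}(\omega_e-1)^2.\tag{11}$$

**Step 3. Level $K$ is resolved.** Let $W$ be the union of the two sets from Lemma 2(b), and let $m$ be the sum of the two corresponding values. By (5), (8), (9) and $q\le1/d$,
$$\Delta\le C(R_K+q\sqrt d\,m+q^2d^{3/2}m)\le CK\Gamma\sqrt{n/d}.$$

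Lemma 2(b) also gives $\|\exp(\delta x)\mathbf u-\mathbf 1\|^2+\|\mathbf v-\mathbf 1\|^2\le Cm$. The matrix $A_x-(d/n)\mathbf 1\mathbf 1'$ annihilates $\mathbf 1$ on both sides. With $\kappa=(\mathbf 1'\mathbf u)(\mathbf 1'\mathbf v)/n^2$, it follows that
$$\exp(\delta x)\mathbf u'A_x\mathbf v/N=\exp(\delta x)\kappa+O(\sqrt d\,m/N).$$
The last term is $O(\Xi r)$ by (8). By (11), both $\kappa$ and $\exp(\delta)\kappa$ equal $1+O(\Xi r)$. Therefore $|\delta|=O(\Xi r)$.

**Step 4. Level $K$ is not resolved.** Let $t$ be the cap at the first unresolved level. Then $t\le C\Gamma/\sqrt n$ and $q\le C\Gamma/(d\sqrt n)$. Since $K\le2\log_2n$ and $n\ge d\ge d_0$, we may assume that $\Gamma\le n^{1/4}$. Thus $t\le1/4$ and $\log n=O(\log(1/q))$.

Put $\tilde p_e=\min(p_e,t)$ and $R=\sum_e(p_e-\tilde p_e)$. Monotonicity, (9) and (10) give
$$R\le CK\Gamma\sqrt{n/d},\qquad\sum_e\tilde p_e^2\le CtNq\le C\Gamma^2.$$

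*The tail is spread over many nodes.* Fix $x$, and let $X=\sum_v\sum_{e\ne e'\in\mathcal D_x(v)}D_eD_{e'}$. On $\mathcal A$, the bound on $L_x$ gives $\sum_{\mathcal D_x}D_e/\pi_e\le CN$. Expanding $T_{x,K}$ then gives
$$X\le Cq^2(\sqrt K\sigma_K+nd^2)\le C\Gamma^2.$$

Thin the indicators to have means $\tilde p_e$, and let $\tilde X\le X$ be the resulting count. Put $\Sigma=\sum_v(\sum_{e\in\mathcal D_x(v)}\tilde p_e)^2$. Then $\mathbb E\tilde X\ge\Sigma-C\Gamma^2$, and (7) gives $\operatorname{Var}\tilde X\le C(\Sigma+\Sigma^{3/2})$. Since $\Pr(\tilde X\le C\Gamma^2)>\alpha$, Chebyshev's inequality forces $\Sigma\le C\Gamma^2$.

Consequently, for any node weights $\phi_v\in[0,1]$,
$$\sum_{e\in\mathcal D}p_e(\phi_i+\phi_j)\le C\Gamma\|\phi\|+2R.\tag{12}$$

Let $W$ consist of the endpoints of dyads with $p_e>1/2$, so that $|W|\le8R$. For $e\not\sim W$, we have $\omega_e\le2Bp_e/q$. Now use (12) with $\phi=\mathbf 1_W$, together with $\sum p_e^2\le2\sum\tilde p_e^2+2R$ and $Nq^2\le C\Gamma^2$. These give $\Delta\le C(\Gamma^2+R)$, so the error in (11) is $O(\Xi r)$.

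*The covariate is balanced on the tail.* Rank the senders by decreasing $\mathbf u_i$ and the receivers by decreasing $\mathbf v_j$. Set
$$\phi_v=\min\Big\{1,\lambda\sqrt{\frac{n\log n}{d\,\operatorname{rank}(v)}}\Big\},\qquad\text{so that}\quad\|\phi\|\le C\sqrt{n/d}\,\log n.$$
A node in an upper level set has rank at most the size of that set. Apply Assumption 2.1(b) to $I=\{\mathbf u>a\}$ and $J=\{\mathbf v>a'\}$, and integrate over $a,a'>0$:
$$|\mathbf u'(A_1-A_0)\mathbf v|\le\sum_{e\in\mathcal D}\mathbf u_i\mathbf v_j(\phi_i+\phi_j).$$

Let $\kappa_x=\min\{1,\exp(\delta)\}\,\mathbf u'A_x\mathbf v/N$. Every dyad satisfies $\min\{1,\exp(\delta)\}\mathbf u_i\mathbf v_j\le2Bp_e/q$. By (12),
$$|\kappa_1-\kappa_0|\le C\big(\Gamma\sqrt{n/d}\,\log n+R\big)/(Nq)=O(\Xi r).$$
By (11), one of $\kappa_0,\kappa_1$ equals $1+O(\Xi r)$, and the other does so after multiplication by $\exp(|\delta|)$. Again $|\delta|=O(\Xi r)$. ∎

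## Appendix D. Proof of Theorem 3

Use the scale $s=\exp(-y)$, on which $y^*$ corresponds to $s=q$. Describe a model by the odds $o_e(s)$ of the event $\exp(-y_e)<s$, whose probability is $\Phi(o_e(s))$ with $\Phi(o)=o/(1+o)$. Under $P^0$, $o_e(s)=b_es$.

Positive, left-continuous odds that are nondecreasing from $0$ to $\infty$ define a member of $\mathcal P$ if their logarithms have the additive form in (2).

### D.1 Proof of Part (i)

Let $\eta=nd^3q^2$. We may assume that $\eta\le1$, so that $d^2q\le\sqrt\eta\le1$. Norms of measures in this subsection are total variation norms.

**Step 1. Construction.** Put
$$\beta=\frac1{2d},\qquad\varrho=(1-\beta)^{2d-1}\in[1/3,1/2],\qquad s_2=q/\varrho,\qquad s_1=s_2/\beta\le6dq.$$
Select each sender independently with probability $\beta$, and let $\xi$ record the selection. Call a receiver *crowded* if at least two of its dyads have selected senders.

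Set $U_i(s)=s$ for $s\ge s_1$ and $V_j(s)=s$ for $s\ge s_2$. Below these points, set
$$U_i(s)=\begin{cases}\min(s/\beta,s_1)&i\text{ selected},\\(s-s_2)_+/(1-\beta)&\text{otherwise},\end{cases}\qquad V_j(s)=\begin{cases}(s-q)_+/(1-\varrho)&j\text{ crowded},\\\min(s/\varrho,s_2)&\text{otherwise}.\end{cases}$$
The odds $o_e(s)=b_eU_i(s)V_j(s)/s$ are nondecreasing, because $U_i(s)/s$ is constant below $s_2$ and $V_j(s)/s$ is constant above it. Let $Q_e$ be the corresponding law, and let $Q_\xi=\bigotimes_eQ_e$.

**Step 2. Each $Q_\xi$ is compatible with every coefficient.** For small $\epsilon>0$, replace $U_i$ by $\max(U_i,\epsilon s)$ and $V_j$ by $\max(V_j,\epsilon s)$. The odds become positive and remain nondecreasing.

If receiver $j$ has exactly one dyad with a selected sender, let $\bar x_j$ be its covariate. Otherwise let $\bar x_j=0$. With $\delta=\vartheta-\theta_0$, multiply the odds for $s\le q$ by
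$$\exp\big\{-\delta(x_e-\bar x_j)-|\delta|1\{i\text{ not selected}\}-|\delta|1\{j\text{ crowded}\}\big\}.$$
This factor is one if $i$ is selected and $j$ is not crowded. On all other dyads it is at most one, and their odds for $s\le q$ tend to zero with $\epsilon$.

The result is a member of $\mathcal P$ with $\theta(y^*)=\vartheta$, and it converges to $Q_\xi$ in total variation as $\epsilon\to0$. Hence $Q_\xi(\vartheta\in\mathcal C)\ge1-\alpha$. It remains to show that $\|\mathbb EQ_\xi-P^0\|\le C\sqrt\eta$.

**Step 3. The marginals nearly agree.** Let $\varrho_e$ be the probability that $j$ is not crowded, given that $i$ is selected. If $\varrho_e=\varrho$, then $\mathbb Eo_e(s)=b_es$. In general, the difference between these two functions has variation at most $Cq|\varrho_e-\varrho|$.

If the pair $(i,j)$ is not repeated and $j$ has $n_j$ distinct neighbors, then $|\varrho_e-\varrho|\le\beta(2d-n_j)$. If it is repeated, use $|\varrho_e-\varrho|\le1$. Assumption 2.1(c) then gives $\sum_e|\varrho_e-\varrho|\le Cd^2$.

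The laws $Q_e$ and $P_e^0$ agree above $s_1$. Below $s_1$, replacing $\Phi(o)$ by $o$ changes either law by at most $Cs_1^2$. Thus
$$\Big\|\bigotimes_e\mathbb EQ_e-P^0\Big\|\le\sum_e\|\mathbb EQ_e-P_e^0\|\le C(Ns_1^2+d^2q)\le C\sqrt\eta.$$

**Step 4. The mixture is nearly a product.** Let $\partial_i$ denote the difference between selecting and not selecting $i$. This switch affects the $2d$ dyads of $i$. At a receiver whose status changes, it affects at most one further dyad, because the law of a dyad with an unselected sender does not depend on that status. Therefore
$$\sum_e\|\partial_iQ_e\|\le Cds_1\qquad\text{for every }\xi.$$

Order the dyads, and let $G_e=\bigotimes_{e'>e}Q_{e'}$. Then $\|\partial_iG_e\|\le Cds_1$. The martingale decomposition in $\xi_1,\dots,\xi_n$ gives
$$\mathbb E[Q_e\otimes G_e]-\mathbb EQ_e\otimes\mathbb EG_e=\beta(1-\beta)\sum_i\mathbb E\big[\mathbb E(\partial_iQ_e\mid\xi_{<i})\otimes\mathbb E(\partial_iG_e\mid\xi_{<i})\big].$$
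Telescoping over $e$ yields
$$\Big\|\mathbb EQ_\xi-\bigotimes_e\mathbb EQ_e\Big\|\le n\beta(Cds_1)^2\le C\eta.$$
Together with Step 3, this proves part (i). ∎

### D.2 Proof of Part (ii)

It suffices to find a mixture of models with $\theta(y^*)=\vartheta$ whose $\chi^2$ divergence from $P^0$ is at most $\alpha^2$. Validity then gives $P^0(\vartheta\in\mathcal C)\ge1-2\alpha$ and $P^0(\theta_0\in\mathcal C)\ge1-\alpha$.

**Step 1. Small perturbations.** Let $\psi(s)$ equal $1$ on $(0,q]$, $2-s/q$ on $[q,2q]$, and $0$ afterwards. Consider odds $b_es\,\omega_e(s)$, where $\omega_e$ is Lipschitz, equals one above $2q$, and satisfies $|\omega_e-1|+|s\omega_e'|\le C\tau$.

For small $\tau$, these odds are increasing. The likelihood ratio of dyad $e$ is
$$1+g_e=\frac{\omega_e+s\omega_e'}{\{1+\pi(\omega_e-1)\}^2}=1+(1-2\pi)(\omega_e-1)+s\omega_e'+O(q\tau^2),\qquad\pi=\Phi(b_es).\tag{13}$$
View $g=(g_e)$ as an element of $\bigoplus_eL^2(P_e^0)$. Each $g_e$ vanishes outside an event of probability at most $2Bq$, so $\|g\|^2\le C\tau^2Nq$. For a mixture over $g$, with $\tilde g$ an independent copy,
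$$1+\chi^2=\mathbb E\prod_e\big(1+\langle g_e,\tilde g_e\rangle\big)\le\mathbb E\exp\langle g,\tilde g\rangle.\tag{14}$$

The deterministic choice $\omega_e=1+\tau\psi x_e$, with $\tau=c\min\{1,(Nq)^{-1/2}\}$, already gives $|\vartheta-\theta_0|\ge c\min\{1,(Nq)^{-1/2}\}$.

**Step 2. Correlated fixed effects.** Let $(\xi_v)$ be a centered Gaussian vector with unit variances, no correlation within either side of the network, and
$$\operatorname{Cov}(\xi_i,\xi_j)=(A_1-A_0)_{ij}/(2\lambda\sqrt d).$$
By Assumption 2.1(a), this is a covariance matrix with norm at most two. Put
$$\kappa=\exp(-1)\sinh\frac1{2\lambda\sqrt d},\qquad\tau^2=c_1\min\Big\{1,\frac1{qd\sqrt n}\Big\},$$
where $c_1$ is a small constant, and take
$$\omega_e=\frac{(1+\tau\psi\sin\xi_i)(1+\tau\psi\sin\xi_j)}{1+\tau^2\psi^2\kappa(2x_e-1)}.$$
Because $x_e$ is binary, the logarithm of the denominator is affine in $x_e$. Every realization thus belongs to $\mathcal P$, and all share the coefficient
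$$\vartheta=\theta_0+\log\frac{1+\tau^2\kappa}{1-\tau^2\kappa}\ge\theta_0+\frac{c\tau^2}{\sqrt d}.$$

We have $\mathbb E[\sin\xi_i\sin\xi_j]=\exp(-1)\sinh\operatorname{Cov}(\xi_i,\xi_j)$. Hence $\mathbb E\omega_e\equiv1$ if the pair is not repeated. In general,
$$|\mathbb E\omega_e-1|+|s\,\mathbb E\omega_e'|\le C\tau^2(A_{ij}-1)/\sqrt d.$$
By (13) and Assumption 2.1(c),
$$\|\mathbb Eg\|^2\le Cq\tau^4(Nq^2+d)\le Cc_1.$$

**Step 3. The divergence.** The map $\xi\mapsto g$ is Lipschitz with constant $C\tau\sqrt{qd}$. An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E\exp(F-\mathbb EF)\le\exp(L^2/2)$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). For any fixed $h\in\bigoplus_eL^2(P_e^0)$, it follows that
$$\mathbb E\exp\langle g,h\rangle\le\exp\big(\langle\mathbb Eg,h\rangle+C\tau^2qd\|h\|^2\big).$$
Apply this first with $h=\tilde g$, and then to $\tilde g$ with $h=\mathbb Eg$. In both cases $\|h\|^2\le C\tau^2Nq$. By (14),
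$$1+\chi^2\le\exp\big(\|\mathbb Eg\|^2+C\tau^4nd^2q^2\big)\le\exp(Cc_1),$$
which is at most $1+\alpha^2$ for small $c_1$.

This gives $|\vartheta-\theta_0|\ge c\min\{d^{-1/2},(nd^3q^2)^{-1/2}\}$. The larger of this separation and the one from Step 1 is at least $cr$ when $q\ge1/(d\sqrt n)$, and at least $c/\sqrt d$ otherwise. ∎
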